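\documentclass{article}
\usepackage{natbib,a4wide,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\wth}{\widehat{\theta}}
\newcommand{\head}[1]{\vspace{0.25em}\par\noindent\textsc{#1.~}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{The possible limits of the posterior distribution\\ for independent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which distributions can take the place of the Gaussian in the Bernstein--von Mises theorem. Suppose that a posterior distribution on $\R^d$, centred and rescaled by non random matrices, converges in total variation to a non random density. For i.i.d.\ observations we prove that, at almost every value of the parameter, this density is an affine image of a product of Gaussian and exponential densities. In dimension one the rate is then $n^{-1/2}$ or $n^{-1}$, up to a slowly varying factor. No smoothness, continuity or identifiability is assumed. The same classification holds for independent, non identically distributed observations, and thus for regression with an arbitrary design sequence, under a mild condition on the matrices. Under this condition but without independence, the possible limits are exactly the full operator self-decomposable laws.

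\noindent\textit{keywords:} Bernstein--von Mises theorem; posterior distribution; non regular model; self-decomposable law; piecewise regression.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider a sequence of observations $X_1,X_2,\ldots$ whose law $P_\theta$ depends on $\theta\in\R^d$, and a prior density $\pi$. Given statistics $\wth_n$, functions of $X_{1:n}=(X_1,\ldots,X_n)$, and non random invertible matrices $A_n\to0$, let $q_n$ be the posterior density of
\begin{equation*}
W_n=A_n^{-1}(\theta-\wth_n).
\end{equation*}
We say that the posterior distribution \emph{has a limit at $\theta_0$} if there is a non random probability density $g_{\theta_0}$ such that
\begin{equation}\label{eq.limit}
\int_{\R^d}|q_n(w)-g_{\theta_0}(w)|\ud w\longrightarrow0\quad\text{in $P_{\theta_0}$-probability.}
\end{equation}
The set of these $\theta_0$ is denoted $\Theta_0$. The Bernstein--von Mises theorem is \eqref{eq.limit} for a regular i.i.d.\ model, with $A_n=n^{-1/2}I$ and a Gaussian limit.

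Many models in use are neither regular nor i.i.d. One of them is the two-phase regression
\begin{equation}\label{eq.kink}
X_i=\gamma\,(t_i-u)\,\mathbf{1}\{t_i\leqslant u\}+\sigma\xi_i,\qquad \xi_i\sim\mathcal{N}(0,1),
\end{equation}
which relates the electricity demand to the temperature $t_i$. \cite{Launay} showed that its posterior distribution still has a Gaussian limit, in spite of the kink. They close their paper by recalling that other singularities may change the rate and the limit, or leave no limit at all. We ask which limits are possible, over all singularities and all designs.

The closest earlier work is that of \cite{GGS94} and \cite{GGS95}. Under the conditions of \cite{Ibragimov}, they proved that a limit exists if and only if the limiting likelihood ratio process, once normalised, is a random translate of a fixed density. This criterion has to be checked model by model, and it does not say which densities can satisfy it. Besides the Gaussian, one finds the exponential density when an endpoint of the support is estimated, and products of the two \citep{GhosalSamanta}; see \cite{Kleijn} for a semiparametric version. Other limits occur at special points, such as the boundary of the parameter space \citep{Bochkina}.

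Two older lines of work are related. Limits of i.i.d.\ experiments are known to be translation invariant and stable under broad conditions \citep{LeCam,Janssen}, but this class is large: it contains the fractional Brownian and Poisson experiments attached to cusps and jumps. For a fixed sample size, \cite{Dynkin}, \cite{Ferguson} and \cite{Pfanzagl} studied the location families on the line that have a real sufficient statistic. This leads to the Gaussian, exponential and log-gamma laws. To our knowledge the limits in \eqref{eq.limit} have not been classified, even for i.i.d.\ observations and $d=1$.

In this paper we show that, outside a null set of parameters, the known examples are the only ones. Call a density \emph{normal--exponential of type $(d_1,d_2)$} if it is the density of $c+MY$, where $M$ is invertible and $Y$ has independent coordinates, the first $d_1$ standard Gaussian and the other $d_2=d-d_1$ standard exponential. We prove that for independent observations $g_\theta$ is normal--exponential for almost every $\theta\in\Theta_0$. The proof never expands the likelihood. Comparing two sample sizes shows that the limit is self-decomposable. Resampling the first part of the data then gives a functional equation, which forces the support of the limit to be an orthant times a vector space, and its logarithm to be quadratic.

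We use the following assumptions, the first of which is always in force.
\head{Assumption (A1)} The law of $X_{1:n}$ under $P_\theta$ has a density $L_n(\theta)$ with respect to a $\sigma$-finite measure, jointly measurable in $\theta$ and the observations. The prior has a Lebesgue density $\pi$.
\head{Remark 1} A smaller parameter space is handled by letting $\pi$ vanish outside it. A centring which depends on $\theta_0$ can be replaced by the statistic for which the arctangent of each coordinate of $W_n$ has posterior mean zero. This only translates the limit.
\head{Assumption (A2)} The observations are independent: $L_n(\theta)=\prod_{i=1}^np_i(X_i|\theta)$.
\head{Assumption (A3)} There is a matrix $Q$, whose eigenvalues have positive real parts, such that for each $s>0$ the matrix $e^{-sQ}$ is a limit point of $A_n^{-1}A_m$ as $m\geqslant n\to\infty$.
\head{Remark 2} Assumption (A3) holds if $A_n=v_n^{-Q}$ with $v_n\to\infty$ and $v_{n+1}/v_n\to1$. For $d=1$ it therefore holds as soon as $A_{n+1}/A_n\to1$. It also holds if $A_n$ is diagonal and its entries are regularly varying with negative indices. It is not needed for i.i.d.\ observations.

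\vspace{0.25em}\par Section \ref{sec:limits} states the main results, reduces them to a localised problem and applies them to regression. Section \ref{sec:sd} shows that the limit is self-decomposable, and Section \ref{sec:ident} identifies it. Section \ref{sec:discussion} examines the role of each hypothesis. The longer proofs are in Section \ref{sec:proofs} and the technical results in Section \ref{sec:tech}.

\head{Notations} The norm of $L^1$ and the total variation norm are written $\|\cdot\|_1$, and $\widehat g$ is the Fourier transform of $g$. The image of a law $\mu$ by a matrix $B$ is $B\mu$. We put $B_{n,m}=A_n^{-1}A_m$ and $B_s=e^{-sQ}$. A law is \emph{full} if no affine hyperplane carries it. It is \emph{$Q$-self-decomposable} if for every $s>0$ there is a law $\rho_s$ with $\mu=\rho_s*B_s\mu$. For points $\bu=(u_1,\ldots,u_r)$ and positive weights $\alpha_j$ with sum one, which we omit from the notation, the Hellinger transforms of the model and of a density $g$ are
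\begin{equation*}
H_n(\theta;\bu)=\int\prod_jL_n(\theta+A_nu_j)^{\alpha_j},\qquad H_g(\bu)=\int\prod_jg(y+u_j)^{\alpha_j}\ud y,
\end{equation*}
the first integral being over the sample space.

\section{Bayesian limit laws}\label{sec:limits}
\subsection{The possible limits of the posterior distribution}

\begin{theorem}\label{theo.main}
Under Assumptions (A1)--(A3), $g_\theta$ is normal--exponential for $\pi$-almost every $\theta\in\Theta_0$.
\end{theorem}

\begin{theorem}\label{theo.iid}
Let the observations be i.i.d., and assume only (A1) and $\pi(\Theta_0)>0$. Then there is a pair $(d_1,d_2)$ such that $g_\theta$ is normal--exponential of type $(d_1,d_2)$ for $\pi$-almost every $\theta\in\Theta_0$, and $|\det A_n|$ is regularly varying with index $-(d_1/2+d_2)$. Conversely, every normal--exponential density is the limit, at every $\theta$, in some i.i.d.\ model.
\end{theorem}

Independence is what makes the list so short.

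\begin{theorem}\label{theo.dep}
Under Assumptions (A1) and (A3), $g_\theta$ is the density of a $Q$-self-decomposable law for $\pi$-almost every $\theta\in\Theta_0$. Conversely, every full $Q$-self-decomposable law is the limit, at every $\theta$ and with $A_n=n^{-Q}$, in some Markov model.
\end{theorem}

Thus Cauchy, Laplace and logistic limits can hold at every parameter for dependent data. Under (A3), they can hold only on a null set for independent data.

\subsection{Localised problem}
We first remove the dependence of the limit on $\theta$. The set $\Theta_0$ and the map $\theta\mapsto g_\theta\in L^1$ are measurable, since \eqref{eq.limit} says that $\esp_\theta q_n$ converges in $L^1$ and that $\esp_\theta\|q_n-\esp_\theta q_n\|_1\to0$.

Let $F\subset\Theta_0$ have positive prior mass. A density $g$ is an \emph{essential value} on $F$ if all the sets
\begin{equation*}
F_k=\{\theta\in F:\ \|g_\theta-g\|_1<1/k\}
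\end{equation*}
have positive prior mass. As $L^1$ is separable, $g_\theta$ is an essential value for almost every $\theta\in F$.

Fix an essential value $g$, and let $\mu$ be the law with density $g$. At step $n$, the \emph{localised problem} uses the prior $\pi_n$ obtained by conditioning $\pi$ on $F_{k(n)}$. In this problem $\proba_n$ and $\esp_n$ refer to the joint law of $\theta\sim\pi_n$ and the observations, and $q_m$ is the density of $W_m$ given $X_{1:m}$ under $\proba_n$.

\begin{lemma}\label{lemma.local}
If $k(n)\to\infty$ slowly enough, then for every $R>0$
\begin{equation}\label{eq.local}
\epsilon_n:=\sup_{m\geqslant n}\esp_n\|q_m-g\|_1\to0,\qquad
\sup_{m\geqslant n}\ \sup_{\|u\|\leqslant R}\|\pi_n(\cdot+A_mu)-\pi_n\|_1\to0.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Section \ref{subsec:proof2}.
\end{proof}

\subsection{From the localised problem to the original problem}
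Sections \ref{sec:sd} and \ref{sec:ident} deal with an arbitrary essential value, and the main theorems follow from their results. We will need the Hellinger transform of a normal--exponential density. With $z_j=M^{-1}u_j$ and $\bar z=\sum_j\alpha_jz_j$, direct integration gives
\begin{equation}\label{eq.HNE}
-\log H_g(\bu)=\frac12\sum_{k\leqslant d_1}\sum_j\alpha_j(z_{jk}-\bar z_k)^2+\sum_{k>d_1}\Big(\bar z_k-\min_jz_{jk}\Big).
\end{equation}
In all the examples of this paper the prior density is bounded, continuous and positive.

\begin{proof}[Proof of Theorem \ref{theo.main}]
Under (A2) and (A3), Theorem \ref{theo.ident} applies to every essential value on $\Theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo.iid}]
By Proposition \ref{prop.iid} and Theorem \ref{theo.ident}, every essential value $g$ is normal--exponential. Let $m/n\to\lambda$ with $m\geqslant n$, and let $B$ be a limit point of the bounded sequence $B_{n,m}$. Then $B$ is invertible and satisfies \eqref{eq.stable}. By \eqref{eq.HNE}, so does
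\begin{equation*}
B^{(\lambda)}=M\diag(\lambda^{-1/2}I_{d_1},\lambda^{-1}I_{d_2})M^{-1}.
\end{equation*}
Lemma \ref{lemma.hell}, applied to $B^{(\lambda)}B^{-1}$, gives $|\det B|=\lambda^{-(d_1/2+d_2)}$. This proves the regular variation. Since $d_1+d_2=d$, it also shows that the type does not depend on $g$.

For the converse, take $X_i=\theta-Y_i$, where the $Y_i$ are i.i.d.\ with density $g$, and $A_n=B^{(n)}$. The likelihood is proportional to $g(A_n^{-1}(\theta-\wth_n))$ for a consistent statistic $\wth_n$ built from sample means and maxima. Dominated convergence gives \eqref{eq.limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo.dep}]
The first claim follows from Proposition \ref{prop.dec}. For the second, let $Z$ be the L\'evy process that Theorem \ref{theo.known} attaches to the law, and put $X_n=\theta-\int_{\log n}^\infty B_s\ud Z_s$. This is a Markov chain. The differences $X_{i+1}-X_i$, $i<n$, are independent of $X_n$, and their law does not depend on $\theta$. The likelihood is thus proportional to $g(n^Q(\theta-X_n))$. Since $X_n\to\theta$ in probability, \eqref{eq.limit} holds with $\wth_n=X_n$.
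\end{proof}

The limit of the posterior distribution also determines the local structure of the model. The next result says that the local experiments converge, in measure, to a product of Gaussian and exponential shifts.

\begin{proposition}\label{prop.LAN}
Under the assumptions of Theorem \ref{theo.main} or \ref{theo.iid}, for all points $\bu$ and all weights, $H_n(\theta;\bu)\to H_{g_\theta}(\bu)$ in $\pi$-measure on $\Theta_0$.
\end{proposition}
\begin{proof}
The proof is given in Section \ref{subsec:proof2}.
\end{proof}

We now return to regression. With Gaussian noise, no choice of regression function or design can produce a new limit.

\begin{corollary}\label{cor.reg}
Let $X_i=r_i(\theta)+\sigma(\theta)\xi_i$, where the $\xi_i$ are i.i.d.\ $\mathcal N(0,1)$ and the functions $r_i$ and $\sigma>0$ are measurable. Under Assumption (A3), $g_\theta$ is Gaussian for $\pi$-almost every $\theta\in\Theta_0$. If $\sigma$ is known and $I(\theta)^{-1}$ is the covariance matrix of $g_\theta$, then for every $u$, in $\pi$-measure on $\Theta_0$,
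\begin{equation*}
\sigma^{-2}\sum_{i=1}^n\big[r_i(\theta+A_nu)-r_i(\theta)\big]^2\longrightarrow u^\top I(\theta)u.
\end{equation*}
\end{corollary}
\begin{proof}
Let $S_n=\sum_{i\leqslant n}[r_i(\theta+A_nu)-r_i(\theta)]^2$, $\sigma=\sigma(\theta)$, $\tau=\sigma(\theta+A_nu)$ and $v_\alpha=\alpha\sigma^2+(1-\alpha)\tau^2$. For the points $(0,u)$ and the weights $(1-\alpha,\alpha)$,
\begin{equation*}
\psi_n(\alpha):=-\log H_n(\theta;0,u)=\frac{\alpha(1-\alpha)S_n}{2v_\alpha}+\frac n2\log\frac{v_\alpha}{\sigma^{2\alpha}\tau^{2(1-\alpha)}}.
\end{equation*}
If $\psi_n(1/2)$ stays bounded, then $\tau/\sigma=1+O(n^{-1/2})$ and $S_n=O(1)$, so that $\psi_n(\alpha)-\psi_n(1-\alpha)\to0$. By Proposition \ref{prop.LAN} and \eqref{eq.HNE}, $\psi_n(1/2)$ has a finite limit in measure, and this difference tends to $(2\alpha-1)\sum_{k>d_1}(M^{-1}u)_k$. Letting $u$ run through a basis, we get $d_2=0$. The last claim is the convergence of $8\psi_n(1/2)$.
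\end{proof}

As an illustration, let $X_i=(\theta-t_i)^\kappa\mathbf 1\{t_i<\theta\}+\xi_i$, with $0\leqslant\kappa<1/2$ and observed i.i.d.\ temperatures $t_i$, uniform on $[0,1]$. For $0<\theta<1$ we have
\begin{equation*}
-\log H_n(\theta;0,u)\sim c_\kappa(\alpha)\,n|A_nu|^{1+2\kappa},\qquad c_\kappa(\alpha)=c_\kappa(1-\alpha)>0.
\end{equation*}
The exponent excludes a Gaussian limit, and the symmetry in $\alpha$ excludes an exponential one. So, in contrast with the kink \eqref{eq.kink}, a jump or a cusp leaves the posterior distribution without a limit at almost every $\theta\in(0,1)$, whatever the centring and the rate.

\section{Self-decomposability of the limit}\label{sec:sd}
In this section and the next we work in the localised problem. A \emph{symmetry} is an invertible matrix $O$ such that $O\mu$ is a translate of $\mu$. A \emph{limit ratio} is a limit point of $B_{n,m}O$ as $m\geqslant n\to\infty$, where $O$ is a symmetry. Replacing $A_m$ by $A_mO$ and translating $\wth_m$ preserves \eqref{eq.local} at the sample size $m$. We may therefore take $O=I$ whenever we prove a property of a limit ratio.

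The first result is a Bayesian counterpart of the convolution theorem of H\'ajek and Le Cam.

\begin{proposition}\label{prop.dec}
For some $n_0$ the matrices $B_{n,m}$, $m\geqslant n\geqslant n_0$, are bounded. If $B_{n,m}\to B$, then along a subsequence $(W_n,W_m)$ converges in law to $(Y+BW,W)$, where $W\sim\mu$ and $Y$ is independent of $W$. The law $\rho$ of $Y$ satisfies $\mu=\rho*B\mu$.
\end{proposition}
\begin{proof}
We have $W_n=Y_n+B_{n,m}W_m$, where $Y_n=A_n^{-1}(\wth_m-\wth_n)$ is a function of $X_{1:m}$. By \eqref{eq.local}, the law of $W_n$ is within $\epsilon_n$ of $\mu$, and the law of $(Y_n,W_m)$ is within $\epsilon_n$ of the product of the law of $Y_n$ and $\mu$. Hence
\begin{equation*}
|\widehat g(\omega)|\leqslant|\widehat g(B_{n,m}^\top\omega)|+2\epsilon_n.
\end{equation*}
For large $n$, the matrix $B_{n,m}^\top$ thus maps a fixed ball centred at $0$ into the bounded set $\{|\widehat g|\geqslant1/2\}$. This gives the boundedness. It follows that $Y_n$ is tight, and we extract a subsequence along which it converges in law.
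\end{proof}

We next show that $W_m$ has the limit law $\mu$ also when $\theta$ is given. That translation invariance holds automatically at almost every parameter is an idea of \cite{LeCam}. Here it comes from Wiener's theorem: if $\widehat g$ has no zero, the translates of $g$ span a dense subspace of $L^1$ \citep[Chapter 9]{Rudin}.

\begin{proposition}\label{prop.wiener}
Suppose that $\widehat g$ has no zero, and let $m\geqslant n\to\infty$. If $\chi$ is bounded and measurable and if $\bu_n\to\bu$, then in $\pi_n$-probability
\begin{equation*}
\esp_\theta\,\chi(W_m)\to\int\chi g,\qquad H_m(\theta;\bu_n)\to H_g(\bu).
\end{equation*}
\end{proposition}
\begin{proof}
For $f\in L^1$, possibly depending on $X_{1:m}$, define a function of $\vartheta\in\R^d$ by
\begin{equation*}
\Lambda f(\vartheta)=|\det A_m|^{-1}\,\esp_n f\big(A_m^{-1}(\vartheta-\wth_m)\big).
\end{equation*}
Then $\|\Lambda f\|_1\leqslant\esp_n\|f\|_1$ and $\Lambda[f(\cdot+u)]=(\Lambda f)(\cdot+A_mu)$. The mean of the posterior is the prior, that is $\Lambda q_m=\pi_n$. By \eqref{eq.local}, the convergence
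\begin{equation}\label{eq.wiener}
\Big\|\Lambda f-\pi_n\int f\Big\|_1\to0
\end{equation}
holds when $f$ is a translate of $g$. By Wiener's theorem it holds for every non random $f\in L^1$.

Bayes' formula gives, for almost every $\vartheta$,
\begin{align*}
\pi_n(\vartheta)\,\esp_\vartheta\,\chi(W_m)&=\Lambda[\chi q_m](\vartheta),\\
\prod_j\pi_n(\vartheta+A_mu_{nj})^{\alpha_j}\,H_m(\vartheta;\bu_n)&=\Lambda\Big[\prod_jq_m(\cdot+u_{nj})^{\alpha_j}\Big](\vartheta).
\end{align*}
For probability densities, H\"older's inequality yields $\|\prod f_j^{\alpha_j}-\prod\tilde f_j^{\alpha_j}\|_1\leqslant\sum\|f_j-\tilde f_j\|_1^{\alpha_j}$. Up to errors that vanish in $L^1$, we can thus replace $q_m$ by $g$ and $\bu_n$ by $\bu$ on the right, and the product of priors by $\pi_n$ on the left. We conclude with \eqref{eq.wiener}.
\end{proof}

For i.i.d.\ observations, a substitute for (A3) holds automatically.

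\begin{proposition}\label{prop.iid}
Let the observations be i.i.d. Then $\widehat g$ has no zero. If $m\geqslant n$, $m/n\to\lambda$ and $B_{n,m}\to B$, then $B$ is invertible and
\begin{equation}\label{eq.stable}
H_g(B\bu)^\lambda=H_g(\bu)\quad\text{for all points and weights.}
\end{equation}
There is a matrix $Q$, whose eigenvalues have positive real parts, such that $e^{-sQ}$ is a limit ratio for every $s>0$.
\end{proposition}
\begin{proof}
One more observation hardly moves the posterior, so the scale shrinks in small steps. This rules out zeros of $\widehat g$, and Proposition \ref{prop.wiener} then gives \eqref{eq.stable}. The details are in Section \ref{subsec:proof3}.
\end{proof}

\section{Identification of the limit}\label{sec:ident}
In this section we assume (A2), and that $B_s=e^{-sQ}$ is a limit ratio for every $s>0$, where the eigenvalues of $Q$ have positive real parts. By Proposition \ref{prop.dec}, $\mu=\rho_s*B_s\mu$, so that Lemma \ref{lemma.geom} applies. In particular $\widehat g$ has no zero. We use the lower semicontinuous version of $g$ given by that lemma, and the sets
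\begin{equation}\label{eq.sets}
K=\{g>0\},\qquad\Sigma_s=\supp\rho_s,\qquad C=\{z:\ K+z\subset K\},\qquad V=C\cap(-C).
\end{equation}

Fix $s>0$ and write $B=B_s$. We call a triple $(x,h,h')$ \emph{admissible} if $x\in\Sigma_s$, if $x+h-Bh'\in\Sigma_s$, and if for some constant $c>0$
\begin{equation}\label{eq.FE}
g(y)\,g(x+h+By)=c\,g(y+h')\,g(x+By)\quad\text{for almost every $y$.}
\end{equation}
This equation expresses that the same new data, applied to two translates of the old posterior, must give two translates of the new one.

\begin{proposition}\label{prop.FE}
For every $s>0$ the following holds.
\begin{enumerate}
\item[(a)] The pairs $(x,h)$ that extend to an admissible triple are dense in $\Sigma_s\times\R^d$.
\item[(b)] For every $x$ in a dense subset of $\Sigma_s$ and every unit vector $e$, there are admissible triples $(x,h_k,h'_k)\to(x,0,0)$ with $h_k\neq0$ and $h_k/\|h_k\|\to e$.
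\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop.support}
After a translation of $g$, there are linearly independent linear forms $\ell_1,\ldots,\ell_{d_2}$, with $0\leqslant d_2\leqslant d$, such that $K=\{\ell_1>0,\ldots,\ell_{d_2}>0\}$. Moreover $B_jK=K$ and $\Sigma_j\subset\overline K$ for every integer $j\geqslant1$.
\end{proposition}

\begin{theorem}\label{theo.ident}
The density $g$ is normal--exponential.
\end{theorem}

The three proofs are in Section \ref{subsec:proof4}. Part (a) of Proposition \ref{prop.FE} shows that two translates of $K$ intersect in a third, which determines the support. Part (b) allows us to differentiate \eqref{eq.FE} in the sense of distributions, which determines the density.

\section{Discussion}\label{sec:discussion}
For a sequence of independent observations, and apart from a null set of parameters, a Bernstein--von Mises theorem can only involve Gaussian and exponential coordinates. The Gaussian limit found for the two-phase regression \eqref{eq.kink} was, by Corollary \ref{cor.reg}, the only one available. Theorem \ref{theo.dep} shows that independence cannot be dropped. The examples below do the same for the other hypotheses.

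\head{The null set} Take i.i.d.\ binary observations with $P_\theta(X_i=0)=e^{-|\theta|^3}$, and $\wth_n=0$, $A_n=n^{-1/3}$. At $\theta=0$ the limit is proportional to $e^{-|w|^3}$. On the other hand, there is no exceptional point in an open subset of $\Theta_0$ on which $\pi>0$ and $\theta\mapsto g_\theta$ is continuous, because each $g_\theta$ is then an essential value.

\head{The condition on the rate} Let $X_i=\theta-Y_i/i!$, where the $Y_i$ are i.i.d.\ standard Laplace, and let $\wth_n=X_n$, $A_n=1/n!$. As a function of $w$, the log-likelihood of the first $n-1$ observations has Lipschitz constant at most $\sum_{i<n}i!/n!\to0$. The limit is the Laplace density at every $\theta$.

\head{A single sequence} Let $X_{n1},\ldots,X_{nn}$ be independent gamma variables with shape $1/n$ and rate $e^{n\theta}$. The posterior density of $n\theta+\log\sum_iX_{ni}$ tends to $\exp(w-e^w)$. Triangular arrays thus allow a log-gamma limit, which Theorem \ref{theo.main} excludes for sequences.

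\head{Non random scaling} For i.i.d.\ observations uniform on $[\theta,\theta+1]$, a scale chosen from the data gives a uniform limit.

\vspace{0.25em}\par We do not classify the limits for triangular arrays or random scalings. We have also taken $A_n$ free of the true parameter. A normalisation $A_nM(\theta_0)$, such as $n^{-1/2}I(\theta_0)^{-1/2}$, is covered because $M(\theta_0)$ is absorbed in $g_{\theta_0}$, but a general dependence on $\theta_0$ is not.

\section{Extensive proofs}\label{sec:proofs}
\subsection{Proofs of Section \ref{sec:limits}}\label{subsec:proof2}
\begin{proof}[\underline{Proof of Lemma \ref{lemma.local}}]
Fix $k$. Let $\proba$ be the joint law under the original prior $\pi$. Draw $\theta'$ from the posterior given $X_{1:m}$, conditionally independently of $\theta$. For $\delta>0$, put $b_m=\proba(\|\theta-\theta'\|>\delta\,|\,X_{1:m})$. By \eqref{eq.limit} and $A_m\to0$, we have $b_m\to0$ in probability on $\{\theta\in F_k\}$. For every $\eta>0$,
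\begin{equation*}
\proba(\theta\in F_k,\ \|\theta-\theta'\|>\delta)\leqslant\proba(\theta\in F_k,\ b_m>\eta)+\eta.
\end{equation*}
Hence $\theta-\theta'\to0$ in probability on $\{\theta\in F_k\}$.

Choose a bounded uniformly continuous $\chi$ with $\int|\chi-\mathbf 1_{F_k}|\pi<\eta$. Both $\theta$ and $\theta'$ have density $\pi$, so
\begin{equation*}
\proba(\theta\in F_k,\ \theta'\notin F_k)\leqslant\esp\big[\mathbf 1_{F_k}(\theta)\,|\chi(\theta)-\chi(\theta')|\big]+2\eta.
\end{equation*}
It follows that the posterior mass of $F_k^c$ tends to $0$ in probability on $\{\theta\in F_k\}$. Conditioning the prior on $F_k$ changes the posterior density, in $L^1$, by twice that mass.

There is therefore $N_k$ such that, under the prior conditioned on $F_k$, we have $\esp\|q_m-g\|_1\leqslant2/k$ for all $m\geqslant N_k$. Translations are continuous in $L^1$. Increasing $N_k$, we may assume that translating this prior by $A_mu$ changes it by at most $1/k$, for $m\geqslant N_k$ and $\|u\|\leqslant k$. Any $k(n)\to\infty$ with $N_{k(n)}\leqslant n$ for large $n$ satisfies \eqref{eq.local}.
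\end{proof}

\begin{proof}[\underline{Proof of Proposition \ref{prop.LAN}}]
Let $\Delta_n(\theta)=|H_n(\theta;\bu)-H_{g_\theta}(\bu)|\leqslant1$. If the claim fails, a subsequence of $\Delta_n$ converges weakly in $L^2(\Theta_0,\pi)$ to some $\Delta\neq0$. Choose $\eta>0$ such that $F=\{\Delta>\eta\}$ has positive mass, and an essential value $g$ on $F$. For each $k$, the mean of $\Delta_n$ over $F_k$ eventually exceeds $\eta$ along the subsequence. If $k(n)$ grows slowly enough, we get $\int\Delta_n\pi_n>\eta$ infinitely often.

But $\widehat g$ has no zero, by Propositions \ref{prop.dec} and \ref{prop.iid} and Lemma \ref{lemma.geom}. Moreover $H_{g_\theta}(\bu)\to H_g(\bu)$ uniformly on $F_{k(n)}$. This contradicts Proposition \ref{prop.wiener}.
\end{proof}

\subsection{Proofs of Section \ref{sec:sd}}\label{subsec:proof3}
\begin{proof}[\underline{Proof of Proposition \ref{prop.iid}}]
Write $p_\theta$ for the density of one observation. Step 2 adapts the classical argument for self-decomposable laws, and Step 3 follows the treatment of operator-stable laws by \cite{Sharpe}.

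\head{Step 1} We show that every limit point $B$ of $B_{n,n+1}$ satisfies $|\widehat g(B^\top\omega)|=|\widehat g(\omega)|$ for all $\omega$.

Draw $\theta'=\theta+A_nu$ from the posterior given $X_{1:n}$, conditionally independently of $\theta$. By Bayes' formula, the joint density of $(\theta,X_{1:n},u)$ is
\begin{equation*}
\pi_n(\theta)L_n(\theta)q_n(W_n+u)=\big[\pi_n(\theta)L_n(\theta)\,\pi_n(\theta')L_n(\theta')\,q_n(W_n)\,q_n(W_n+u)\big]^{1/2}.
\end{equation*}
Let $\Omega_R$ be the event that $\|u\|$, $q_n(W_n)$ and $q_n(W_n+u)$ are all at most $R$. Integrating over the observations, then over $\theta$ and $u$, we get
\begin{equation*}
\proba_n\Big(\Omega_R,\ \int\sqrt{p_\theta p_{\theta'}}\leqslant1-\eta\Big)\leqslant R(2R)^d(1-\eta)^n.
\end{equation*}
Given the data, $W_n$ and $W_n+u$ both have density $q_n$. By \eqref{eq.local}, $\liminf_n\proba_n(\Omega_R)\to1$ as $R\to\infty$. Hence $\esp_n\|p_\theta-p_{\theta'}\|_1\to0$.

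The expected $L^1$ distance between the posteriors at sample sizes $n$ and $n+1$ is $\esp_n\|p_\theta-\bar p\|_1$, where $\bar p=\esp_n[p_{\theta'}|X_{1:n}]$. By convexity it tends to $0$. Under these two posteriors, the characteristic functions of $W_n$ have moduli $|\widehat q_n(\omega)|$ and $|\widehat q_{n+1}(B_{n,n+1}^\top\omega)|$. The claim follows from \eqref{eq.local}.

\head{Step 2} We show that $\widehat g$ has no zero. Put
\begin{equation*}
J(\omega)=\int_0^1\big(1-|\widehat g(v\omega)|^2\big)\ud v.
\end{equation*}
This function is continuous and less than $1$. It vanishes only at $0$ and tends to $1$ at infinity. If $\widehat g$ has zeros, let $\omega$ be one at which $J$ is smallest, and let $0<c<J(\omega)$.

For fixed $n$, the sequence $m\mapsto J(B_{n,m}^\top\omega)$ starts from $J(\omega)$ and tends to $0$. We have $B_{n,m+1}^\top\omega=B_{m,m+1}^\top B_{n,m}^\top\omega$, and the vectors $B_{n,m}^\top\omega$ are bounded. By Step 1, the largest increment of the sequence tends to $0$ as $n\to\infty$. Some limit ratio $B$ therefore satisfies $J(B^\top\omega)=c$. By minimality $\widehat g(B^\top\omega)\neq0$, so the factor $\rho$ in $\mu=\rho*B\mu$ satisfies $\widehat\rho(\omega)=0$.

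Let $c\uparrow J(\omega)$. The matrices $B$ are bounded, so the laws $\rho$ are tight. In the limit we obtain a decomposition $\mu=\rho*B\mu$ with $\widehat\rho(\omega)=0$ and $J(B^\top\omega)=J(\omega)$. Since $|\widehat g(v\omega)|=|\widehat\rho(v\omega)|\,|\widehat g(vB^\top\omega)|$, the equality of the two values of $J$ forces $|\widehat\rho(v\omega)|=1$ for all small $v$. The projection of $\rho$ on $\omega$ is then a point mass, which contradicts $\widehat\rho(\omega)=0$.

\head{Step 3} For i.i.d.\ observations, $H_m(\theta;\bu)=H_n(\theta;B_{n,m}\bu)^{m/n}$. Proposition \ref{prop.wiener} gives \eqref{eq.stable}. The function $a(u)=\int\sqrt{g(y)g(y+u)}\ud y$ is continuous, equals $1$ only at $0$, and vanishes at infinity. Since $a(Bu)^\lambda=a(u)$, the matrix $B$ is invertible.

The pairs $(B,\lambda)$ satisfying \eqref{eq.stable} form a closed subgroup $G$ of $GL_d(\R)\times(0,\infty)$. Its projection on the second factor contains every $\lambda\geqslant1$, so it is onto. As $G$ is a Lie group with countably many components, the differential of this projection is not zero. There is thus a matrix $Q$ with $(e^{-sQ},e^s)\in G$ for all real $s$. For small $u$ we have $a(e^{-sQ}u)=a(u)^{\exp(-s)}\to1$ as $s\to\infty$. Hence $e^{-sQ}\to0$, and the eigenvalues of $Q$ have positive real parts.

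Finally, let $B$ be a limit point of $B_{n,\lfloor e^sn\rfloor}$. Then $O=B^{-1}e^{-sQ}$ satisfies $(O,1)\in G$. By Lemma \ref{lemma.hell} it is a symmetry, so $e^{-sQ}=BO$ is a limit ratio.
\end{proof}

\subsection{Proofs of Section \ref{sec:ident}}\label{subsec:proof4}
\begin{proof}[\underline{Proof of Proposition \ref{prop.FE}}]
We work along a sequence on which $B_{n,m}\to B$ and the convergence of Proposition \ref{prop.dec} holds.

\head{Step 1} Let $\tilde X_{1:n}$ be a copy of $X_{1:n}$, independent of the observations given $\theta$. A tilde marks the quantities computed from $(\tilde X_{1:n},X_{n+1:m})$. Put $\vartheta=\theta+A_mv$. By (A2), the two functions of $v$
\begin{equation}\label{eq.swap}
q_m(W_m+v)\,\tilde q_n(\tilde W_n+B_{n,m}v)\qquad\text{and}\qquad\tilde q_m(\tilde W_m+v)\,q_n(W_n+B_{n,m}v)
\end{equation}
are both proportional to $\pi_n(\vartheta)^2L_n(\vartheta)\tilde L_n(\vartheta)\prod_{n<i\leqslant m}p_i(X_i|\vartheta)$.

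For two points $(w,w')$ and $(\tilde w,\tilde w')$ of $\R^{2d}$, define
\begin{gather*}
f_1(v)=\sqrt{g(w'+v)g(\tilde w+Bv)},\qquad f_2(v)=\sqrt{g(\tilde w'+v)g(w+Bv)},\\
\Phi(w,w';\tilde w,\tilde w')=\iint|f_1(v)f_2(v')-f_1(v')f_2(v)|\ud v\ud v'.
\end{gather*}
By the Cauchy--Schwarz inequality, $\|f_1\|_1$ and $\|f_2\|_1$ are at most $|\det B|^{-1/2}$. In $L^1$, the functions $f_1,f_2$ depend continuously on the points, on the invertible matrix $B$, and on each occurrence of $g$. So $\Phi$ is bounded and continuous, and it vanishes if and only if $f_1,f_2$ are linearly dependent. The same double integral, formed with the square roots of \eqref{eq.swap}, is zero. By \eqref{eq.local} and tightness,
\begin{equation}\label{eq.Phi}
\esp_n\Phi(W_n,W_m;\tilde W_n,\tilde W_m)\to0.
\end{equation}

\head{Step 2} Let $\nu_n$ be the conditional law of $(W_n,W_m)$ given $(\theta,X_{n+1:m})$. Given these variables, the two pairs in \eqref{eq.Phi} are independent with law $\nu_n$. The means of the random measures $\nu_n$ converge, so a subsequence of $\nu_n$ converges in law to a random probability measure $\nu$. The mean of $\nu$ is the law of $(Y+BW,W)$, with $(Y,W)\sim\rho_s\otimes\mu$.

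By (A2), the first marginal of $\nu_n$ is the law of $W_n$ given $\theta$. Almost surely, $\nu$ therefore has the following properties:
\begin{itemize}
\item its first marginal is $\mu$, by Proposition \ref{prop.wiener};
\item $\iint\Phi\ud\nu\ud\nu=0$, by \eqref{eq.Phi};
\item it is carried by $K\times K$ and by the closed set $\{w-Bw'\in\Sigma_s\}$, because its mean is.
\end{itemize}
Call such a realisation \emph{good}, and put $\Gamma=\supp\nu\cap(K\times K)$. By continuity $\Phi=0$ on $\Gamma\times\Gamma$. There $f_1$ and $f_2$ are positive near $v=0$, since $K$ is open, so each is a positive multiple of the other. With the change of variable $y=w'+v$, this says that
\begin{equation}\label{eq.triple}
(x,h,h')=(w-Bw',\ \tilde w-w,\ \tilde w'-w')\quad\text{is admissible for all }(w,w'),(\tilde w,\tilde w')\in\Gamma.
\end{equation}

\head{Proof of (a)} Let $x\in\Sigma_s$ and $h\in\R^d$. By Lemma \ref{lemma.geom}(iii) there is $y\in K$ with $x+h+By\in K$. The point $(x+By,y)$ lies in the support of the mean of $\nu$. Each of its neighbourhoods thus contains a point $(w,w')\in\Gamma$, for some good realisation. The first marginal being $\mu$, the same set $\Gamma$ contains points $(\tilde w,\tilde w')$ with $\tilde w$ arbitrarily close to $x+h+By$. We conclude with \eqref{eq.triple}.

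\head{Proof of (b)} Fix a good realisation. For $U$ in a countable base of open sets, let $\Gamma_U$ be the projection of $\Gamma\cap(\R^d\times U)$ on the first factor. This set is $\sigma$-compact, and Lebesgue-almost all of its points are density points. The first marginal of $\nu$ is absolutely continuous. So, for $\nu$-almost every $(w,w')$, the point $w$ is a density point of $\Gamma_U$ for every $U\ni w'$.

For such a point, every open cone with vertex $w$ meets each of these sets $\Gamma_U$ arbitrarily close to $w$. We can thus find $(\tilde w_k,\tilde w'_k)\in\Gamma$ tending to $(w,w')$, with $\tilde w_k$ approaching $w$ in the direction $e$. By \eqref{eq.triple}, $x=w-Bw'$ has the required property. These points $x$ are dense in $\Sigma_s$, because $w-Bw'$ has law $\rho_s$ under the mean of $\nu$.
\end{proof}

\begin{proof}[\underline{Proof of Proposition \ref{prop.support}}]
By Lemma \ref{lemma.geom}, $K$ is the interior of its closure. This property passes to finite intersections, and two sets that have it and agree almost everywhere are equal. So \eqref{eq.FE} implies, for every $s$ and every admissible triple,
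\begin{equation}\label{eq.supp}
\{y\in K:\ x+h+By\in K\}=\{y\in K-h':\ x+By\in K\}.
\end{equation}
We now take $s=1$ and $B=B_1$. We fix a point $y_0\in K$ and a point $a$ of the open set $D\subset C$ of Lemma \ref{lemma.geom}. As $C$ is a semigroup, $ka+z=k(a+z/k)$ lies in $\inter C$ for all large integers $k$, uniformly over bounded $z$.

\head{Step 1} We show that for $p$ in a dense subset of $\R^d$ there is a point $\zeta(p)$ with
\begin{equation}\label{eq.inter}
K\cap(p+BK)=\zeta(p)+BK.
\end{equation}
For an admissible triple, put $p=x+h$ and $\zeta=x+h-Bh'\in\Sigma_1$. The image of \eqref{eq.supp} by $y\mapsto p+By$ is
\begin{equation*}
K\cap(p+BK)=(\zeta+BK)\cap(K+h).
\end{equation*}
If $-h\in C$, then $\zeta+BK\subset K\subset K+h$, and \eqref{eq.inter} holds.

Now let $p$ be arbitrary. Since $\Sigma_1+ka\subset\Sigma_1$, some $x\in\Sigma_1$ satisfies $x-p\in\inter C$. It remains to approximate $(x,p-x)$ by means of Proposition \ref{prop.FE}(a).

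\head{Step 2} We show that $\overline K$ is a translate of $C$. In the dense set of Step 1, choose $p_k$ within a small fixed distance of $-kBa$. Then $B^{-1}(p_k-p_{k+1})\in C$, and the sets $p_k+BK$ increase to $\R^d$. With $\zeta_k=\zeta(p_k)$, the sets $\zeta_k+BK$ thus increase to $K$. In particular $\zeta_1-\zeta_k\in BC\subset C$, so
\begin{equation*}
\zeta_k+By_0\in K\cap(\zeta_1+By_0-C).
\end{equation*}
By Lemma \ref{lemma.geom}(iv), the sequence $\zeta_k$ is bounded modulo $V$. Since $BK+V=BK$, we may assume that $\zeta_k\to\zeta$. Passing to the limit gives $\overline K=\zeta+B\overline K$.

We translate $g$, which amounts to translating each $\wth_n$, so that the fixed point of $y\mapsto\zeta+By$ becomes the origin. Then $B\overline K=\overline K$, and $B_jK=K$ for every integer $j$. From $\Sigma_j+B_jK\subset K$ we get $\Sigma_j\subset C$. Letting $j\to\infty$ gives $\overline K\subset C$, by Lemma \ref{lemma.geom}(i). Conversely $0=\lim B^jy_0\in\overline K$, so $C\subset\overline K$. Hence $\overline K=C$.

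\head{Step 3} We show that $C$ is an orthant modulo $V$. The idea is that of the characterisation of simplices by Choquet and by \cite{Rogers}. Equation \eqref{eq.inter} now reads $K\cap(p+K)=\zeta(p)+K$. Looking at the points $z$ for which $z+K$ is contained in either side, we get
\begin{equation}\label{eq.lattice}
C\cap(p+C)=\zeta(p)+C.
\end{equation}

This extends to every $p$. Indeed $B^ja\in\inter C$ tends to $0$, so we can take $p_k\to p$ in the dense set with $p_k\in p-\inter C$. Every point $z$ of the non empty set $C\cap(p+C)$ then satisfies $\zeta(p_k)\in C\cap(z-C)$. By Lemma \ref{lemma.geom}(iv), a subsequence of $\zeta(p_k)$ converges modulo $V$ to some $\zeta$. We have $\zeta\in C\cap(p+C)\subset\zeta+C$, which gives \eqref{eq.lattice}.

So $\R^d/V$, ordered by $C/V$, is a lattice-ordered commutative group. In such a group $2(z\wedge0)=2z\wedge z\wedge0$, and therefore $2z\geqslant0$ implies $z\geqslant0$. The closed semigroup $C$ is thus stable under halving, which makes it a convex cone. By Yudin's theorem, a closed pointed convex cone that defines a lattice order on a finite dimensional space is the positive orthant of some basis \citep[Chapter 3]{Aliprantis}. Since $K=\inter C$, the proof is complete.
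\end{proof}

\begin{proof}[\underline{Proof of Theorem \ref{theo.ident}}]
We translate $g$ as in Proposition \ref{prop.support}, so that $V=\bigcap_i\ker\ell_i$. The function $\varphi=\log g$ is locally integrable on $K$: it is locally bounded below by lower semicontinuity, and $\varphi\leqslant g$. In the spirit of \cite{Dynkin}, we consider two finite dimensional spaces of distributions on $K$,
\begin{equation*}
\mathcal F=\operatorname{span}\{1,\ \partial_e\varphi:\ e\in\R^d\},\qquad
\mathcal F_V=\operatorname{span}\{1,\ \partial_e\varphi:\ e\in V\}.
\end{equation*}
If $e\in V\setminus\{0\}$, then $\partial_e\varphi$ is not constant. Otherwise $g$ would be exponential along whole lines, and would not be integrable.

\head{Step 1} Let $j\geqslant1$ be an integer, $B=B_j$ and $x\in\inter\Sigma_j\subset K$. Put $T_xf=f(x+B\,\cdot)$. We show that
\begin{equation}\label{eq.inv}
T_x\mathcal F\subset\mathcal F_V.
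\end{equation}
By continuity in $x$, we may take $x$ as in Proposition \ref{prop.FE}(b). Let $(x,h_k,h'_k)$ be the triples attached to a unit vector $e$. For large $k$ we have $x+h_k\in K$, and \eqref{eq.supp} becomes
\begin{equation*}
K=(K-h'_k)\cap(K-B^{-1}x).
\end{equation*}
This means that $\min\{\ell_i(h'_k),\ell_i(B^{-1}x)\}=0$ for every $i$. As $B^{-1}x\in K$, we get $h'_k\in V$. Taking logarithms in \eqref{eq.FE}, we have almost everywhere on $K$
\begin{equation*}
\varphi(x+h_k+By)-\varphi(x+By)=\varphi(y+h'_k)-\varphi(y)+\log c_k.
\end{equation*}
Divide by $\|h_k\|+\|h'_k\|$ and let $k\to\infty$ along a subsequence. In the sense of distributions,
\begin{equation*}
\beta\,T_x\partial_e\varphi=\partial_{e'}\varphi+\text{constant},\qquad e'\in V,\quad\beta\geqslant0,\quad\beta+\|e'\|=1.
\end{equation*}
The case $\beta=0$ would make $\partial_{e'}\varphi$ constant with $e'\neq0$. Hence $\beta>0$, which proves \eqref{eq.inv}.

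\head{Step 2} We show that $\mathcal F=\mathcal F_V$, and that this space is stable under differentiation. Let $f\in\mathcal F$. The map $x\mapsto T_xf$ is smooth with values in the distributions on $K$. On the open set $\inter\Sigma_j$ it takes its values in the closed subspace $\mathcal F_V$. Differentiating in $x$, we find for every multi-index $\mathbf k$ that
\begin{equation}\label{eq.inv2}
T_x\partial^{\mathbf k}f\in\mathcal F_V.
\end{equation}
On $x+BK=x+K$, the derivatives of $f$ thus span a finite dimensional space. In particular, some non zero polynomial in the Laplacian annihilates $f$ there. By elliptic regularity, $f$ is real analytic on $x+K$.

The sets $x+K$, for $x\in\inter\Sigma_j$ and $j\geqslant1$, cover $K$. Indeed, if $y\in K$, then by Lemma \ref{lemma.geom}(i) the point $y/2$ is a limit of points of $\Sigma_j+B_{j-1}D\subset\inter\Sigma_j$. So $\mathcal F$ consists of analytic functions on the convex set $K$.

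Fix one such pair $(j,x)$. The operator $T_x$ is injective on analytic functions. Comparing dimensions in \eqref{eq.inv} gives $T_x\mathcal F=\mathcal F_V=\mathcal F$. Then \eqref{eq.inv2} and injectivity give $\partial_e\mathcal F\subset\mathcal F$.

\head{Step 3} On $\mathcal F$ we have $\partial_eT_x=T_x\partial_{Be}$. The operator $\partial_e$ is therefore conjugate to $\partial_{B^ke}$ for every $k$, and the latter tends to $0$. It follows that $\partial_e$ is nilpotent on $\mathcal F$. Hence $\varphi$ is a polynomial on $K$, up to a null set.

Since $\mathcal F=\mathcal F_V$, the subspace $N=\{e:\ \partial_e\varphi\text{ is constant}\}$ is a complement of $V$. For $y\in V$ and $z\in N$ we thus have, almost everywhere,
\begin{equation*}
g(y+z)=e^{\varphi_0(y)}\prod_{i=1}^{d_2}\lambda_ie^{-\lambda_i\ell_i(z)}\mathbf 1\{\ell_i(z)>0\},
\end{equation*}
where $\varphi_0$ is a polynomial. Integrability forces $\lambda_i>0$, and $e^{\varphi_0}$ is a probability density on $V$ for a suitably normalised Lebesgue measure. The elements of $\mathcal F$ depend only on $y$.

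\head{Step 4} It remains to show that $\varphi_0$ is quadratic. Expectations now refer to the density $e^{\varphi_0}$. By Taylor's formula, $v\mapsto\varphi_0(\cdot+v)-\varphi_0$ maps $V$ into $\mathcal F$. Modulo constants, its differential at $0$ is an isomorphism from $V$ onto $\mathcal F/\R$, so its image contains a neighbourhood of $0$. The exponential of each function in this image has expectation $1$. Every $f\in\mathcal F$ therefore has exponential moments of small orders, and in particular a finite variance.

The covariance is thus an inner product on $\mathcal F/\R$. For $f\in\mathcal F$ and $e\in V$, both $fe^{\varphi_0}$ and its derivative along $e$ are integrable. Integration by parts gives $\esp\,\partial_e\varphi_0=0$ and $\cov(f,\partial_e\varphi_0)=-\esp\,\partial_ef$. For $e,e_1,e_2\in V$ we get
\begin{equation*}
\cov(\partial_e\partial_{e_1}\varphi_0,\ \partial_{e_2}\varphi_0)=-\esp\,\partial_e\partial_{e_1}\partial_{e_2}\varphi_0,
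\end{equation*}
which is symmetric in $e_1$ and $e_2$. So $\partial_e$ is self-adjoint on $\mathcal F/\R$. Being also nilpotent, it is zero. The second derivatives of $\varphi_0$ are constant, and the probability density $e^{\varphi_0}$ is Gaussian.
\end{proof}

\section{Technical results}\label{sec:tech}
Let $Q$ be a matrix whose eigenvalues have positive real parts. The following theorem is known. For the first assertion see \cite{Urbanik}, \cite{SatoYamazato} and \citet[Chapter 3]{JurekMason}. The second is due to \cite{Yamazato}.

\begin{theorem}\label{theo.known}
A full law on $\R^d$ is $Q$-self-decomposable if and only if it is the law of $\int_0^\infty e^{-sQ}\ud Z_s$ for a L\'evy process $Z$ with $\esp\log(1+\|Z_1\|)<\infty$. Every such law is absolutely continuous.
\end{theorem}

\begin{lemma}\label{lemma.geom}
Let $\mu$ be full and $Q$-self-decomposable. Then $\widehat\mu$ has no zero, and $\mu$ has a lower semicontinuous density $g$ for which the sets \eqref{eq.sets} have the following properties.
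\begin{enumerate}
\item[(i)] For $y\in\overline K=\supp\mu$, the distance from $y$ to $\Sigma_s$ tends to $0$ as $s\to\infty$. There is a non empty open set $D\subset C$ such that $\Sigma_s+B_{s-1}D\subset\Sigma_s$ for all $s\geqslant1$.
\item[(ii)] $K=\inter\overline K$, and $\Sigma_s+B_sK\subset K$.
\item[(iii)] $C$ is a closed additive semigroup with $B_sC\subset C$, and $V$ is a linear subspace with $B_sV=V$. Moreover $K-B_sK=\R^d$.
\item[(iv)] For every $y$, the set $\overline K\cap(y-C)$ is bounded modulo $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be the Gaussian covariance and $\eta$ the L\'evy measure of the process $Z$ of Theorem \ref{theo.known}. The law $\mu$ is infinitely divisible, so $\widehat\mu$ has no zero and $\rho_s$ is unique. Thus $\rho_s$ is the law of $\int_0^sB_r\ud Z_r$. It is infinitely divisible, with Gaussian covariance $\int_0^sB_rSB_r^\top\ud r$ and L\'evy measure $\int_0^sB_r\eta\ud r$. It converges to $\mu$ as $s\to\infty$, which gives the first claim of (i).

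\head{Proof of (i) and (ii)} The support of an infinitely divisible law is stable under addition of any vector in the range of its Gaussian covariance or in the support of its L\'evy measure. This is seen by splitting off a Gaussian or a compound Poisson factor.

Here the range of the covariance is the smallest $Q$-invariant subspace $U$ containing the range of $S$. Together with the vectors $B_rz$, for $0<r<1$ and $z\in\supp\eta$, it spans a $Q$-invariant subspace. A translate of this subspace carries $\mu$, so it is $\R^d$. As $Q$ is invertible, $U$ and the vectors $QB_rz$ also span $\R^d$. For suitable $z_1,\ldots,z_k\in\supp\eta$, the map
\begin{equation*}
(y,r_1,\ldots,r_k)\in U\times(0,1)^k\longmapsto y+\sum_iB_{r_i}z_i
\end{equation*}
is therefore a submersion at some point. Its image contains a non empty open set $D$. By construction $\Sigma_s+B_{s-1}D\subset\Sigma_s$ for $s\geqslant1$. In the same way, the support of each convolution root of $\mu$ is stable under addition of $B_sD$, for all $s\geqslant0$.

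The convolution roots of $\mu$ are full, and they are obtained by slowing down $Z$. By Theorem \ref{theo.known} they have densities. Let $g_4$ be a density of the fourth root, and put $g_2=g_4*g_4$ and $g=g_2*g_2$. A convolution of two densities is an increasing limit of continuous functions, so $g_2$ and $g$ are lower semicontinuous. With the open set $K_2=\{g_2>0\}$, we have $K=K_2+K_2=K_2+\overline{K_2}$. Hence $K+B_sD\subset K$, and in particular $D\subset C$.

As $B_sD$ is open, we even have $\overline K+B_sD\subset K$. Let $y\in\inter\overline K$ and $a\in D$. For large $s$ we have $y-B_sa\in\overline K$, so $y\in K$. Thus $K=\inter\overline K$. Finally, $\mu=\rho_s*B_s\mu$ gives
\begin{equation}\label{eq.supports}
\overline K=\overline{\Sigma_s+B_s\overline K},
\end{equation}
and the open set $\Sigma_s+B_sK$ is contained in $\inter\overline K=K$.

\head{Proof of (iii)} By (ii), $C=\{z:\ \overline K+z\subset\overline K\}$, which is a closed semigroup. Equation \eqref{eq.supports} gives $B_sC\subset C$. So $V$ is a closed subgroup in which each point $z$ is joined to $0$ by the path $B_sz$. It is therefore a linear subspace, and $B_sV=V$. The group $C-C$ has interior points, so it is $\R^d$. For $y_0\in K$, the set $K-B_sK$ contains $(y_0+B_sC)-(B_sy_0+B_sC)=\R^d$.

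\head{Proof of (iv)} We work in $\R^d/V$, where $C\cap(-C)=\{0\}$. Suppose that $y_k\in\overline K\cap(y-C)$ and $\|y_k\|\to\infty$. Choose $s_k$ with $\|B_{s_k}y_k\|=1$. Then $s_k\to\infty$, and along a subsequence $B_{s_k}y_k\to e\neq0$. Since $B_{s_k}(y-y_k)\in C$, we have $-e\in C$.

For $z\in\overline K$, choose $x_k\in\Sigma_{s_k}$ with $x_k\to z$. By \eqref{eq.supports}, $x_k+B_{s_k}y_k\in\overline K$, so $z+e\in\overline K$. Hence $e\in C$ as well, which is a contradiction.
\end{proof}

The last lemma is a form of the classical fact that equivalent translation experiments differ by a shift \citep{Torgersen}.

\begin{lemma}\label{lemma.hell}
Let $O$ be invertible, and suppose that $H_g(O\bu)=H_g(\bu)$ for all points and weights. Then $O$ is a symmetry and $|\det O|=1$.
\end{lemma}
\begin{proof}
Let $W$ have density $g$, and put $R(u)=g(W+u)/g(W)$. The transform $H_g$ gives the moments $\esp\prod_jR(u_j)^{\alpha_j}$ for $\alpha_j>0$ with $\sum\alpha_j<1$. By uniqueness of the Mellin transform, they determine the law of $(R(u_j))_j$ on the event where all its coordinates are positive. By inclusion--exclusion they determine its whole law.

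The finite dimensional laws of a measurable process with integrable paths determine its law in $L^1$. Hence $H_g$ determines the law of $R/\int R=g(W+\cdot)$, and so determines $g$ up to translation. The density $|\det O|\,g(O\,\cdot)$ has the transform $H_g(O\,\cdot)=H_g$, so it is a translate of $g$. Consequently $O^\top$ preserves the set $\{|\widehat g|\geqslant1/2\}$. This set has finite positive volume, so $|\det O|=1$.
\end{proof}

\end{document}
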